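# THE INVERSE OPTIMAL VALUE PROBLEM OVER A FIXED COST SET: HOW MUCH SMOOTHNESS FORCES HARDNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse optimal value problem asks for a cost vector in a given convex set that brings the optimal value of a linear program as near as possible to a target. Ahmed and Guan proved it NP-hard by encoding an integer program in the cost set. We fix the set $C$ of adjustable costs in advance, allow further variables with given costs, and ask for accuracy $\varepsilon$, written in binary. We show that the problem is NP-hard, under Turing reductions, for *every* compact convex $C$ whose lower support function is of class $\mathcal C^p$, $p>2$, with non-zero Hessian near some positive vector. If this Hessian has rank $d$, then under the strong exponential time hypothesis (SETH) the exponent of $1/\varepsilon$ in the running time is at least $d(1/2-1/p)$. For every rational $p\ge2$, we construct random positively curved sets of class $\mathcal C^p$, given by an oracle, over which a branch-and-bound method almost surely attains this exponent on all instances. For $p=2$ the method is polynomial. Both bounds extend to a finer scale of smoothness, on which we locate the threshold that forces NP-hardness, assuming randomized SETH.

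**Keywords.** Inverse optimization, Complexity, Linear programming, Concave minimization, Convex bodies.

## 1. Introduction

In inverse optimization, the data of a model are chosen so that the model produces a prescribed outcome. In the *inverse optimal value problem* of Ahmed and Guan [1], the model is a linear program, its cost vector is chosen from a compact convex set, and the outcome is its optimal value. Their main theorem states that this problem is NP-hard. The reduction writes a binary feasibility problem into the constraints of the cost set, which therefore changes with the instance and has unbounded dimension. They also showed that the problem reduces to convex programming when the cost set has a least element.

In this paper, we ask which *individual* cost sets make the problem hard. A fixed number of costs range over a fixed set $C$, and only the linear program and the target vary. This is the situation of a firm that adjusts a few tariffs within a standing policy while its network changes.

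Several earlier results bear on this question. Mostafaee *et al.* [17] and Černý and Hladík [7] studied versions with interval data, and the latter authors proved NP-hardness in that setting. Boveroux *et al.* [5] showed that the extreme optimal values are NP-hard to find when a single parameter enters the constraint matrix. The work closest to ours concerns objectives of low rank. Pardalos and Vavasis [18] proved that quadratic programming with one negative eigenvalue is NP-hard, and Matsui [16] did the same for a product of two variables. A concave square is the lower envelope of its tangents, so [18] already yields one hard planar cost set, bounded by a parabola. These reductions use the algebraic form of the objective.

On the positive side, Vavasis [21] approximated quadratic programs with $d$ negative eigenvalues using a number of subproblems proportional to $\varepsilon^{-d/2}$; see also Del Pia [8]. Similarly, every convex body in $\mathbb R^{d+1}$ is within distance $\varepsilon$ of a polytope with $O(\varepsilon^{-d/2})$ vertices [6]. Kelner and Nikolova [14] gave a smoothed analysis of low-rank quasi-concave minimization, in which the feasible region is chosen before the objective is perturbed.

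We show that the hardness forced by a curved cost set is governed by its smoothness, and that more smoothness forces more hardness. Let $\sigma(x)=\min\{c^Tx\mid c\in C\}$.

- Suppose that $\sigma$ is of class $\mathcal C^p$, $p>2$, near a positive vector at which its Hessian has rank $d\ge1$. Then the problem over $C$ is NP-hard under Turing reductions, and under SETH its exponent in $1/\varepsilon$ is at least $d(1/2-1/p)$ (Theorem 3.1). No algebraic or computability assumption on $C$ is needed.
- For rational $p\geq 2$, this exponent is attained in the oracle model by a random perturbation of the ball in $\mathbb R^{d+1}$ (Theorem 5.1). A single perturbation serves all linear programs, including those chosen with knowledge of it. For $p=2$ we obtain positively curved sets over which the problem is polynomial.
- NP-hardness persists when the Hessian merely has modulus of continuity $2^{-(\log(1/r))^\beta}$ for some $\beta>0$. Under randomized SETH, $\beta$ cannot be replaced by a quantity tending to zero (Theorem 6.3).

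To our knowledge, neither the dependence on smoothness nor the existence of tractable positively curved cost sets has been established before. Known techniques are credited where they are used.

## 2. Problem Statement, Notation, and Assumptions

Let $e$ be the vector of ones and $\|\cdot\|$ the Euclidean norm. Logarithms are to base two. Given rational data $A,B,b,g$ and a rational target $z^\star$, put

$$X:=\{(x,y)\ge0\mid Ax+By=b\},\qquad Q(c):=\min\{c^Tx+g^Ty\mid (x,y)\in X\},$$

where $x\in\mathbb R^n$ and the dimension of $y$ is arbitrary. We study the problem

$$f^\star:=\min\{f(c)\mid c\in C\},\qquad f(c):=|Q(c)-z^\star|. \tag{1}$$

This is the problem of [1] with cost set $C\times\{g\}$. We assume the following.

(A1) The set $C\subset\mathbb R^n$ is non-empty, compact, and convex. It is not part of the input.

(A2) The set $X$ is non-empty and bounded.

(A3) We have $e^Tx\le1$ on $X$.

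Assumption (A3) is a normalization, and it makes the concave function $Q$ 1-Lipschitz.

Let $\varepsilon\le 1/2$ be a power of two. An *$\varepsilon$-solution* is a rational vector $c$ with $\operatorname{dist}(c,C)\le\varepsilon$ and $f(c)\le f^\star+\varepsilon$. It satisfies $|f(c)-f^\star|\le\varepsilon$. We denote by $\mathcal P(C)$ the problem of computing an $\varepsilon$-solution with $O(\log(1/\varepsilon))$ bits. The restriction on length can always be met by rounding an $(\varepsilon/2)$-solution. We write "poly" for a polynomial in $\log(1/\varepsilon)$ and the encoding length of the data. Constants may depend on $C$ and on the profile defined below.

The *lower support function* $\sigma(x):=\min\{c^Tx\mid c\in C\}$ is concave and positively homogeneous. Where it is differentiable, $\nabla\sigma(x)$ is the unique minimizer [19, Section 1.7]. We call $C$ *positively curved* if $\sigma$ is of class $\mathcal C^2$, with Hessian of rank $n-1$, on $\mathbb R^n\setminus\{0\}$. If $Q^-$ and $Q^+$ are the minimum and maximum of $Q$ over $C$, then

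$$f^\star=\operatorname{dist}(z^\star,[Q^-,Q^+]),\qquad Q^-=\min\{\sigma(x)+g^Ty\mid(x,y)\in X\}. \tag{2}$$

An *oracle algorithm* may request $\sigma(x)$ at rational points to a specified accuracy, using queries of length poly.

**Proposition 2.1.** *Given a rational $c^-$ of length poly with $\operatorname{dist}(c^-,C)\le\varepsilon$ and $Q(c^-)\le Q^-+\varepsilon$, an oracle algorithm finds an $\varepsilon$-solution in time poly.*

*Proof.* A concave function on $\mathbb R^n$ given by an evaluation oracle can be maximized over a ball, to accuracy $\varepsilon$, in oracle-polynomial time [11, Theorem 4.3.13]. We can therefore evaluate

$$\operatorname{dist}(c,C)=\max\{\sigma(x)-c^Tx\mid \|x\|\le1\},$$

and then find $c^+$ with $Q(c^+)-2\operatorname{dist}(c^+,C)\ge Q^+-\varepsilon$. Since $Q(c^+)\le Q^++\operatorname{dist}(c^+,C)$, we get $\operatorname{dist}(c^+,C)\le\varepsilon$ and $Q(c^+)\ge Q^+-\varepsilon$.

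By (2), we may return $c^-$ if $z^\star\le Q(c^-)$, and $c^+$ if $z^\star\ge Q(c^+)$. Otherwise we search the segment $[c^-,c^+]$, as in [1]. Bisection finds a point with $f\le\varepsilon$, and the whole segment is within $\varepsilon$ of $C$. □

We measure smoothness by local polynomial approximation. A *profile* is a non-decreasing sequence $\alpha=(\alpha_i)_{i\ge0}$ of non-negative integers with bounded increments, such that $\alpha_i$ is computable in time polynomial in $i$. Put

$$\eta_i:=4^{-i}2^{-\alpha_i},\qquad \Lambda(\varepsilon):=2^{\alpha_i/2}\ \text{ for the least } i \text{ with } \eta_i\le\varepsilon .$$

Note that $\eta_{i+1}=\Theta(\eta_i)$ and $\Lambda(\varepsilon/4)=O(\Lambda(\varepsilon))$.

A function is *$\alpha$-smooth* on an open set $\mathcal O$ if it is of class $\mathcal C^2$ there and, for some fixed $m\ge2$, it is within $O(\eta_i)$ of a polynomial of degree at most $m$ on every ball of radius $2^{-i}$ contained in $\mathcal O$. The polynomial may depend on the ball, but the implied constant may not.

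By Taylor's theorem, each condition in Table 1 implies local $\alpha$-smoothness. The parameters are rational, and $\mathcal C^p$ is the usual Hölder class when $p$ is not an integer. A modulus bounds, up to a constant, the change of the Hessian over a small distance $r$.

**Table 1.** Examples of profiles

| Regularity | $\alpha_i$, up to $O(1)$ | $\Lambda(\varepsilon)$ |
|---|---|---|
| $\mathcal C^p$, $p\ge2$ | $(p-2)i$ | $\Theta(\varepsilon^{-(1/2-1/p)})$ |
| modulus $2^{-(\log(1/r))^\beta}$, $0<\beta<1$ | $i^\beta$ | $2^{\Theta((\log(1/\varepsilon))^\beta)}$ |
| modulus $2^{-(\log\log(1/r))^2}$ | $(\log i)^2$ | $2^{\Theta((\log\log(1/\varepsilon))^2)}$ |
| modulus $(\log(1/r))^{-a}$, $a>0$ | $a\log i$ | $\Theta((\log(1/\varepsilon))^{a/2})$ |

Finally, SETH [12] asserts that for every $\gamma>0$ there is a clause width for which satisfiability of formulas in conjunctive normal form (CNF) with $\nu$ variables cannot be decided in time $O(2^{(1-\gamma)\nu})$. *Randomized SETH* asserts the same for bounded-error randomized algorithms.

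## 3. Complexity

In this section, we encode a formula in a small patch of the boundary of $C$. On this patch, $-\sigma$ is close to a polynomial. We build a linear program that reproduces the polynomial at points encoding satisfying assignments, and exceeds it by a definite amount everywhere if there are none.

The first ingredient is the reflection formulation of a discrete parabola due to Bogomolov *et al.* [4], which builds on [13]. We add variables that record the reflections. Let $G_k$ be the cone of all $(\lambda,u,q,s)\in\mathbb R^3\times\mathbb R^k$ for which there are $u_0=0,u_1,\dots,u_k=u$ with

$$|s_l|\le\lambda,\qquad |u_l-s_l|\le u_{l-1}+(2^{l-1}-1)\lambda\qquad(l=1,\dots,k),$$

$$q=\sum_{l=1}^k\big(4^{l-1}\lambda+2^lu_{l-1}\big).$$

These constraints imply $\lambda\geq0$ and $|u_l|\le(2^l-1)\lambda$.

**Lemma 3.1.**

(i) *If $(1,u,q,s)\in G_k$, then $q-u^2\ge\sum_l(1-|s_l|)$.*

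(ii) *If $(\lambda,u,q,s)\in G_k$, then $q-2\tau u+\tau^2\lambda\ge0$ for all real $\tau$.*

(iii) *For each $s\in\{-1,1\}^k$ there is an odd integer $u(s)\in(-2^k,2^k)$ with $(1,u(s),u(s)^2,s)\in G_k$. Every odd integer in this interval arises in this way.*

*Proof.* Let $\lambda=1$ and $\rho_l:=2^{l-1}+u_{l-1}$. The equation for $q$ gives

$$q-u^2=\sum_l(\rho_l^2-u_l^2).$$

From $|u_l-s_l|\le\rho_l-1$ we get $\rho_l\ge1$ and $\rho_l-|u_l|\ge1-|s_l|\ge 0$. Multiplying the last inequality by $\rho_l+|u_l|\ge1$ proves (i).

Part (ii) follows by scaling if $\lambda>0$. If $\lambda=0$, all variables vanish.

For (iii), take $u_l=s_l\rho_l$. By induction, the values of $u_l$ so obtained are exactly the odd integers in $(-2^l,2^l)$. The constraints hold, and $q=u^2$. □

Next we pass from squares to polynomials in $v=(v_1,\dots,v_d)$ of degree at most $m$, where $d\ge1$ and $m\ge2$ are fixed. We multiply constraints and linearize, following Sherali and Adams [20]. The conclusion is a Jensen inequality for linear functionals, in the spirit of Lasserre [15].

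Let $\|R\|_1$ be the sum of the absolute values of the coefficients of a polynomial $R$. Call a polynomial of degree at most $m$ *nearly spherical* if it is the sum of an affine function, $\|v\|^2$, and a polynomial $R$ with $\|R\|_1\le1/m^2$. A linear functional $L$ on polynomials of degree at most $m$ is specified by its values on monomials. We write $\bar v:=(L(v_1),\dots,L(v_d))$.

**Lemma 3.2.** *Let $\Phi$ be a CNF formula on $dk$ variables in which each clause has at least two literals, all on distinct variables. In time polynomial in $k$ and $|\Phi|$, we can describe a non-empty polytope $Y$, some of whose coordinates specify a functional $L$ with $\bar v\in[-1,1]^d$, such that:*

(i) *if $\Phi$ is satisfiable, then at some point of $Y$ the functional $L$ is evaluation at $\bar v$;*

(ii) *$L(P)\ge P(\bar v)$ throughout $Y$, for every nearly spherical $P$;*

(iii) *if $\Phi$ is unsatisfiable, then $L(P)\ge P(\bar v)+4^{-k}$ throughout $Y$, for every such $P$.*

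*Proof.* Put $N:=2^k$. Associate the variables of $\Phi$ with the entries of $s^1,\dots,s^d\in\mathbb R^k$. Give a literal the value $(1+s^a_l)/2$ if it is positive and $(1-s^a_l)/2$ if it is negative. Define $Y$ by the following constraints, using separate auxiliary variables for each cone.

(a) $L(1)=1$, and $|L(\mu)|\le1$ for every monomial $\mu$ of degree at most $m$.

(b) $(1,NL(v_a),N^2L(v_a^2),s^a)\in G_k$ for $a=1,\dots,d$.

(c) $(L(\pi),L(\pi\ell),L(\pi\ell^2),s)\in G_{k+1}$ for some $s$, whenever $\ell=1+N(v_a\pm v_{a'})$ and $\pi=1\pm\mu$ for a monomial $\mu$ of degree at most $m-2$. The two signs are independent, and $a=a'$ is allowed.

(d) The values of the literals in each clause sum to at least one.

This system has polynomial size, and all its variables are bounded by $2^{k+2}$ in absolute value.

Given sign vectors $s^a$, let $L$ be evaluation at the point with $v_a=u(s^a)/N$. At this point $\pi\ge0$, and $\ell$ is an odd integer of absolute value less than $2N$. Hence (a)–(c) hold by Lemma 3.1(iii). A satisfying assignment also fulfils (d), which proves (i). The average of these solutions over all sign vectors gives each literal the value $1/2$. Thus $Y\neq\emptyset$ for every $\Phi$.

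Now take any point of $Y$. Put $\Delta_a:=v_a-\bar v_a$ and

$$V:=\sum_aL(\Delta_a^2)=L(\|v\|^2)-\|\bar v\|^2 .$$

By (b) and Lemma 3.1(i),

$$N^2L(\Delta_a^2)\ge\sum_l(1-|s^a_l|)\ge0. \tag{3}$$

Apply Lemma 3.1(ii) to (c) with $\tau=\ell(\bar v)$. The two choices of sign in $\pi$ give

$$\big|L\big(\mu(\Delta_a\pm\Delta_{a'})^2\big)\big|\le L\big((\Delta_a\pm\Delta_{a'})^2\big).$$

Since $4\Delta_a\Delta_{a'}$ is the difference of these two squares,

$$|L(\mu\Delta_a\Delta_{a'})|\le\tfrac12\big(L(\Delta_a^2)+L(\Delta_{a'}^2)\big)\le V. \tag{4}$$

Consider a monomial $v_{a_1}\cdots v_{a_l}$ with $l\le m$. Substitute $v=\bar v+\Delta$, and group the terms of degree at least two in $\Delta$ by their last two factors from $\Delta$. The monomial then equals its value at $\bar v$, plus a linear form in $\Delta$, plus

$$\sum_{i<j}\Big(\prod_{h<i}v_{a_h}\Big)\Delta_{a_i}\Delta_{a_j}\prod_{h>i,\ h\ne j}\bar v_{a_h}.$$

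As $L(\Delta_a)=0$ and $|\bar v_a|\le1$, inequality (4) yields $|L(R)-R(\bar v)|\le\binom m2\|R\|_1V$ for every $R$ of degree at most $m$. Therefore

$$L(P)-P(\bar v)\ge V/2$$

for nearly spherical $P$, which proves (ii).

Finally, round each $s^a_l$ to a nearest sign. If $\Phi$ is unsatisfiable, the resulting assignment violates some clause. Each literal of that clause has value $(1-|s^a_l|)/2$. By (d) and (3) we get $N^2V\ge2$, and (iii) follows. □

**Lemma 3.3.** *Let $\alpha$ be an unbounded profile. Suppose that $\sigma$ is $\alpha$-smooth near a positive vector at which its Hessian has rank at least $d\ge1$. Then a CNF formula $\Phi$ on $\nu$ variables can be decided by $O(1)$ calls to $\mathcal P(C)$ with accuracy $\eta_i$, where $\alpha_i=2\nu/d+O(1)$. The size of the calls and the remaining work are polynomial in $|\Phi|$ and $i$.*

*Proof.* We may delete tautologies and repeated literals, and assume that no clause is empty. With one new variable $\zeta$, replace each unit clause $\chi$ by $(\chi\vee\zeta)\wedge(\chi\vee\neg\zeta)$. After adding unused variables, Lemma 3.2 applies with $k=\lceil(\nu+1)/d\rceil$.

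*The patch.* Since $\sigma$ is homogeneous and $\alpha$ has bounded increments, we may rescale the given neighborhood so that $x>0$ and $e^Tx<1$ on it. Choose in it a rational point $x^0$ at which the Hessian has rank at least $d$. Let $m$ be the degree in the definition of $\alpha$-smoothness. The Hessian is negative semidefinite, so there is a rational $n\times d$ matrix $U$ for which the quadratic form $-\frac12v^TU^T\nabla^2\sigma(x^0)Uv$ is within $1/(2m^2)$ of $\|v\|^2$ in the norm $\|\cdot\|_1$. For large $i$, define

$$\varphi_i(v):=-\sigma(x^0+2^{-i}Uv),\qquad v\in[-1,1]^d .$$

This function is within $O(\eta_i)$ of a polynomial of degree at most $m$.

*The polynomial.* Fix a finite set $Z$ of rational points of $[-1,1]^d$ on which interpolation by such polynomials is uniquely solvable. One call to $\mathcal P(C)$ gives $\sigma(x)$ to accuracy $\eta_i$ at a rational point $x$ of the patch. Indeed, take $X=\{x\}$ and an integer $z^\star<-\max_{c\in C}\|c\|$, so that $f^\star=\sigma(x)-z^\star$. Use $|Z|$ calls to approximate $\varphi_i$ on $Z$, and let $P$ interpolate the answers. Interpolation on $Z$ is a fixed linear map that reproduces polynomials of degree at most $m$. Hence

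$$|P-\varphi_i|\le\kappa\eta_i\quad\text{on }[-1,1]^d \tag{5}$$

for an integer $\kappa\ge1$ independent of $i$.

The second-order Taylor polynomial $T_i$ of $\varphi_i$ at zero has error $o(4^{-i})$ on the cube. Also $\eta_i=o(4^{-i})$. By equivalence of norms, $\|P-T_i\|_1=o(4^{-i})$. Thus $4^iP$ is nearly spherical for all $i\ge i_0$, where $i_0$ is a constant.

Since the Hessian is non-zero, $C$ contains a point $c^1\ne\nabla\sigma(x^0)$. This point does not minimize $c^Tx^0$. There is consequently a $\theta>0$ with $(c^1)^Tx\ge\sigma(x)+\theta$ near $x^0$. Increase $i_0$ so that this holds on the patch and $2\kappa\eta_{i_0}\le\theta$.

*The instance.* Choose the least $i\ge i_0$ with $2^{\alpha_i}\ge5\kappa4^k$. Then $\alpha_i=2\nu/d+O(1)$ and $4^{-i-k}\ge5\kappa\eta_i$. With $Y$ from Lemma 3.2, set

$$Q(c):=\min_Y\big\{c^Tx+L(P)\ \big|\ x=x^0+2^{-i}U\bar v\big\},\qquad z^\star:=\kappa\eta_i .$$

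Shifting the coordinates of $Y$ and adding slack variables gives the form of Section 2. A variable fixed at one carries the constant term. By (2),

$$Q^-=\min_Y\{L(P)-\varphi_i(\bar v)\}.$$

Lemma 3.2(ii) and (5) give $Q^-\ge-\kappa\eta_i$. Hence $Q^+\ge Q(c^1)\ge Q^-+\theta\ge z^\star$.

If $\Phi$ is satisfiable, Lemma 3.2(i) gives $Q^-\le z^\star$, so $f^\star=0$. Otherwise Lemma 3.2(iii) gives

$$Q^-\ge4^{-i-k}-\kappa\eta_i\ge4\kappa\eta_i,$$

so $f^\star\ge3\eta_i$. One more call with accuracy $\eta_i$ separates the two cases. The reduction depends on $C$ only through finitely many rational constants. □

**Theorem 3.1.** *Suppose that $\sigma$ is $\alpha$-smooth near a positive vector at which its Hessian has rank at least $d\ge1$.*

(i) *If $\alpha_i\ge i^\beta$ for some $\beta>0$ and all large $i$, then $\mathcal P(C)$ is NP-hard under polynomial-time Turing reductions. If, in addition, $\sigma$ can be evaluated to accuracy $\varepsilon$ in time poly, then deciding whether $f^\star=0$ is NP-hard under many-one reductions.*

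(ii) *If $\alpha_i/\log i\to\infty$ and SETH holds, then for no $\gamma\in(0,d]$ can $\mathcal P(C)$ be solved in time $\Lambda(\varepsilon)^{d-\gamma}\,\mathrm{poly}$.*

*In particular, if $\sigma$ is of class $\mathcal C^p$ near that vector, with $p>2$, then $\mathcal P(C)$ is NP-hard, and SETH excludes time $\varepsilon^{-\vartheta}\,\mathrm{poly}$ for every $\vartheta<d(1/2-1/p)$.*

*Proof.* In case (i), the index $i$ in Lemma 3.3 is polynomial in $\nu$. If $\sigma$ can be evaluated directly, only the last instance is needed.

In case (ii), we have $i=2^{o(\nu)}$ and $\Lambda(\eta_i)=O(2^{\nu/d})$. The supposed algorithm would decide every CNF formula in time $2^{(1-\gamma/d+o(1))\nu}|\Phi|^{O(1)}$, contradicting SETH.

The last statement follows from Table 1, after decreasing $p$ slightly to a rational number if necessary. □

Taking $C$ to be a disc recovers the NP-hardness theorem of [1] with two adjustable costs.

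## 4. Structural Results

We now construct cost sets for which Theorem 3.1 is tight. The reduction needed a short linear program that follows $-\sigma$ closely at many places. We prevent this by adding independent bumps to $\sigma$ at every scale.

Let $n=d+1\ge2$, let $\alpha$ be any profile, and let $C_0\subset\mathbb R^n$ be positively curved, with lower support function $\sigma_0$. Define

$$x(t):=\Big(t_1,\dots,t_d,\,1-\sum_lt_l\Big),\qquad t(x):=\frac{(x_1,\dots,x_d)}{e^Tx}\quad(e^Tx>0).$$

The *cells of level $i$* are the cubes $I_{i,a}:=2^{-i}(a+[0,1]^d)$ with $a\in\{0,\dots,2^i-1\}^d$. For a cell $I$, put $\operatorname{cone}(I):=\{\lambda x(t)\mid\lambda\ge0,\ t\in I\}$. The cones of any one level are polyhedral and cover $\mathbb R^n_+$.

Choose an integer $m\ge2$ with $\alpha_{i+1}-\alpha_i\le m-1$ for all $i$. Fix a function $\psi:\mathbb R^d\to[0,1]$ of class $\mathcal C^{m+1}$ that equals one on $[0,1]^d$ and vanishes outside $(-1,2)^d$. We take it to be a product of univariate splines with rational data. For $i\ge1$, let the $\xi_{i,a}\in\{0,\dots,di\}$ be independent random variables with

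$$\Pr[\xi_{i,a}\ge l]=2^{-l}\qquad(l=0,\dots,di).$$

For a rational $\delta\in(0,1]$, put $w_i:=\delta\eta_i/i^3$ and

$$\sigma:=\sigma_0-\sum_{i\ge1}w_iH_i,\qquad H_i(x):=(e^Tx)\sum_a\xi_{i,a}\,\psi(2^it(x)-a), \tag{6}$$

where $H_i(x):=0$ if $e^Tx\le0$.

**Proposition 4.1.** *If $\delta$ is small enough, the following hold for every outcome of $\xi$.*

(i) *The function $\sigma$ is the lower support function of a positively curved set $C$. The difference $\sigma-\sigma_0$ and its first two derivatives are $O(\delta)$ on the unit sphere.*

(ii) *On every open ball whose closure avoids the origin, $\sigma-\sigma_0$ is $\alpha$-smooth. For a profile in Table 1, it also has the regularity listed there.*

*Proof.* Each $H_i$ is supported in the cone over $x([-1,2]^d)$, where $e^Tx$ is comparable to $\|x\|$. At most $3^d$ of its terms are non-zero at any point. Hence, on a compact set avoiding the origin,

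$$\|\nabla^l(w_iH_i)\|=O(\delta\,\eta_i2^{li}i^{-2})\qquad(0\le l\le m+1). \tag{7}$$

Since $\eta_i4^i\le1$, the series converges in $\mathcal C^2$, with norm $O(\delta)$.

By homogeneity, the Hessians of $\sigma_0$ and $\sigma$ at $x$ annihilate $x$. The first is uniformly negative definite on $x^\perp$ for unit $x$, and therefore so is the second when $\delta$ is small. Thus $\sigma$ is concave on segments avoiding the origin, and by continuity on all segments. A finite, concave, positively homogeneous function is the lower support function of a compact convex set [19, Section 1.7]. This proves (i).

On a ball of radius $2^{-j}$, replace the terms with $i\le j$ by their Taylor polynomials of degree $m$, and drop the others. For $i\le j$ we have $\eta_i2^{(m+1)(i-j)}\le\eta_j$. So by (7) every term contributes an error $O(\eta_ji^{-2})$, which proves $\alpha$-smoothness.

In the first row of Table 1, we have $\eta_i=O(2^{-pi})$ and $\lceil p\rceil\le m+1$. Interpolating between the bounds (7) shows that term $i$ has $\mathcal C^p$ norm $O(i^{-2})$. In the other rows, $\alpha_j-\alpha_i\le j-i+O(1)$ for $i\le j$. The change of the Hessian over distance $2^{-j}$ is then

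$$\sum_iO\big(2^{-\alpha_i}i^{-2}\min\{1,2^{i-j}\}\big)=O(2^{-\alpha_j}).\qquad\square$$

We fix such a $\delta$ and call $C$ the *$\alpha$-perturbation* of $C_0$. For data $(A,B,b,g)$, a rational threshold $z$, and a cell $I$, define

$$D(I):=\inf\Big\{\frac{\sigma(x)+g^Ty-z}{e^Tx}\ \Big|\ (x,y)\in X,\ 0\ne x\in\operatorname{cone}(I)\Big\}\in[-\infty,+\infty].$$

Call a cell of level $i$ *low* if $D(I)<-w_i/3$, and *critical* if $-w_i/3\le D(I)<2w_i/3$.

The next proposition says that a short linear program cannot have many critical cells unless it has a low one. Its proof combines conditioning of the kind used in smoothed analysis [2] with a count of linear programs. Counting arguments were used for extended formulations of polygons in [10].

**Proposition 4.2.** *Almost surely there is an integer $M$ with the following property. For all rational $(A,B,b,g,z)$, of encoding length $S$, and all $i\ge1$, if no cell of level $i$ is low, then at most $2^d(M+2S+i)$ cells of level $i$ are critical.*

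*Proof.* Fix the data, the level $i$, and one of the $2^d$ classes $\mathcal A$ of indices $a$ modulo two. Condition on all random variables other than the $\xi_{i,a}$ with $a\in\mathcal A$. For $a\in\mathcal A$, the bump with index $a$ equals one on $I_{i,a}$, and all other bumps of the class vanish there. Hence

$$D(I_{i,a})=D_a-w_i\xi_{i,a}\qquad(a\in\mathcal A),$$

where the extended real numbers $D_a$ are fixed by the conditioning.

Let $W_a$ be $0$ if $I_{i,a}$ is low, $2$ if it is critical, and $1$ otherwise. These variables are conditionally independent. If no value of $\xi_{i,a}$ makes the cell critical, then $\mathbb EW_a\le1$. Otherwise exactly one value $l$ does, and all larger values make it low. If $l<di$, then

$$\mathbb EW_a=(1-2^{-l})+2\cdot2^{-l-1}=1.$$

If $l=di$, then $\mathbb EW_a=1+2^{-di}$. Therefore

$$\mathbb E\prod_{a\in\mathcal A}W_a\le(1+2^{-di})^{2^{di}}<3 .$$

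By Markov's inequality, the probability that the class has no low cell and at least $M+2S+i$ critical cells is at most $3\cdot2^{-M-2S-i}$. There are at most $2^S$ inputs of length $S$. Summing over inputs, classes, $S\ge1$ and $i\ge1$ bounds the probability that $M$ fails by $3\cdot2^{d-M}$. This tends to zero as $M\to\infty$. □

## 5. Solving the Perturbed Case

In this section, $C$ is the $\alpha$-perturbation of $C_0$. By Proposition 2.1, it suffices to minimize $Q$ over $C$. We use a spatial branch-and-bound method of the classical type [9].

### The Threshold Test

Let $t_J$ denote the least corner of a cell $J$. The second derivatives of $\sigma$ are bounded near $x([0,1]^d)$, and $\sigma(x)=\nabla\sigma(x)^Tx$. By Taylor's theorem, there is an integer $K\ge1$ such that, whenever $J$ has level $j$ and $\|c_J-\nabla\sigma(x(t_J))\|\le4^{-j}$,

$$|c_J^Tx-\sigma(x)|\le K4^{-j}e^Tx\qquad\text{for all }x\in\operatorname{cone}(J). \tag{8}$$

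Gradients can be approximated from the oracle by finite differences.

**Algorithm 1.** Test of a threshold $z$

Start at level $j=0$, with a list containing only $[0,1]^d$.

1. For each listed cell $J$, compute $c_J$ within $\min\{4^{-j},\varepsilon\}$ of $\nabla\sigma(x(t_J))$. If $Q(c_J)<z+\varepsilon$ for some $J$, return $c_J$.
2. For each listed cell $J$, solve the linear program
$$\min\{(c_J-K4^{-j}e)^Tx+g^Ty\mid(x,y)\in X,\ x\in\operatorname{cone}(J)\}. \tag{9}$$
Discard $J$ if (9) is infeasible or has value at least $z$. Otherwise $J$ *survives*.
3. If no cell survives, report that $Q^-\ge z$. Otherwise list the cells of level $j+1$ contained in surviving cells, increase $j$, and go to Step 1.

**Proposition 5.1.** *Algorithm 1 either returns $c$ with $\operatorname{dist}(c,C)\le\varepsilon$ and $Q(c)<z+\varepsilon$, or correctly reports that $Q^-\ge z$. No cell survives at a level with $K4^{-j}\le\varepsilon$.*

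*Proof.* A returned point is within $\varepsilon$ of a gradient of $\sigma$, which belongs to $C$. By (8), we have $\sigma(x)+g^Ty\ge z$ whenever $(x,y)\in X$ and $x$ is in the cone of a discarded cell. If no cell survives, these cones cover $\mathbb R^n_+$, and (2) gives $Q^-\ge z$.

If Step 2 is reached, then by (A3) the value of (9) is at least $z+\varepsilon-K4^{-j}$. This proves the last claim. □

### The Running Time

**Theorem 5.1.** *Let $\alpha$ be a profile, let $n\ge2$, and let $C$ be the $\alpha$-perturbation of a positively curved set in $\mathbb R^n$. Almost surely, a deterministic oracle algorithm solves $\mathcal P(C)$, for all instances and all $\varepsilon$, in time $\Lambda(\varepsilon)^{n-1}\,\mathrm{poly}$.*

*Proof.* Fix an outcome and an integer $M$ as in Proposition 4.2. Consider a level $j$ of Algorithm 1 at which some cell survives. Let $i\ge1$ be the largest index with

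$$w_i\ge3K4^{-j}.$$

Such an index exists except at a bounded number of initial levels, which contain $O(1)$ cells. Since $w_i\le4^{-i}$, we have $i\le j$.

We first show that no cell of level $i$ is low. Let $(x,y)\in X$ with $x\ne0$. If $x$ is in the cone of a cell discarded earlier, then $\sigma(x)+g^Ty\ge z$. Otherwise $x$ is in the cone of a listed cell $J$. Step 1 did not return, so $c_J^Tx+g^Ty\ge z$, and (8) gives

$$\sigma(x)+g^Ty-z\ge-K4^{-j}e^Tx\ge-(w_i/3)\,e^Tx .$$

Next, let $J$ survive and let $(x,y)$ solve (9). Then $x\ne0$, since otherwise $Q(c_J)\le g^Ty<z$. By (8),

$$\sigma(x)+g^Ty-z<2K4^{-j}e^Tx\le(2w_i/3)\,e^Tx .$$

Hence the cell of level $i$ containing $J$ is critical. By Proposition 4.2, the number of survivors is at most

$$2^d(M+2S+j)\,2^{d(j-i)}, \tag{10}$$

where $S$ is the length of $(A,B,b,g,z)$.

The maximality of $i$ gives $w_{i+1}<3K4^{-j}$, and thus $4^{j-i}=O(j^32^{\alpha_i})$. By Proposition 5.1, we also have $\eta_i\ge w_i>\varepsilon$, so $2^{\alpha_i/2}\le\Lambda(\varepsilon)$. Since $j=O(\log(1/\varepsilon))$, the bound (10) shows that Algorithm 1 runs in time $\Lambda(\varepsilon)^d\,\mathrm{poly}$ for every threshold of length poly.

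Finally, we bisect on $z$. Start with a point $c$ within $\varepsilon$ of $C$, and put $z_1:=Q(c)$ and $z_0:=z_1-\lceil\operatorname{diam}C\rceil-1$. Test the midpoint of $[z_0,z_1]$. If a point is returned, replace $c$ by that point and $z_1$ by the midpoint. Otherwise replace $z_0$ by the midpoint. This preserves

$$z_0\le Q^-,\qquad Q(c)<z_1+\varepsilon,\qquad\operatorname{dist}(c,C)\le\varepsilon .$$

After $O(\log(1/\varepsilon))$ tests, we have $Q(c)\le Q^-+2\varepsilon$. The thresholds depend on $\xi$, but Proposition 4.2 holds for all thresholds simultaneously. Running this procedure with $\varepsilon/4$, applying Proposition 2.1, and rounding completes the proof. □

Take $C_0$ to be the unit ball and $\alpha_i=\lfloor(p-2)i\rfloor$, with $p\ge2$ rational. We obtain sets whose lower support function is of class $\mathcal C^p$ away from the origin, with running time

$$\varepsilon^{-d(1/2-1/p)}\,\mathrm{poly}.$$

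This matches Theorem 3.1. Appending zero coordinates to $C$ gives examples with the same rank $d$ in any larger dimension.

## 6. Conditions for Polynomial Solvability and for Hardness

Let $c^L$ be the vector with $c^L_j=\min\{c_j\mid c\in C\}$. Ahmed and Guan [1, Theorem 5.2] identified $c^L\in C$ as a sufficient condition for tractability. Among sufficiently smooth sets, every other case is hard.

**Theorem 6.1.** *Let $\sigma$ be of class $\mathcal C^p$, $p>2$, on the open positive orthant. If $c^L\in C$, then an oracle algorithm solves $\mathcal P(C)$ in time poly. Otherwise $\mathcal P(C)$ is NP-hard under Turing reductions.*

*Proof.* If $c^L\in C$, then $c^L$ minimizes $Q$ over $C$. Its entries are values of $\sigma$, so Proposition 2.1 applies.

If the Hessian vanishes throughout the open orthant, then $\nabla\sigma$ is a constant vector $\bar c\in C$ there. By continuity, $\sigma(x)=\bar c^Tx$ for all $x\ge0$, and so $\bar c=c^L$. Thus $c^L\notin C$ implies that the Hessian is non-zero somewhere, and Theorem 3.1 applies. □

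At $p=2$, there are tractable sets of a different kind.

**Theorem 6.2.** *Let $C_0\subset\mathbb R^n$, $n\geq2$, be positively curved. There are positively curved sets $C$, with lower support functions arbitrarily close to that of $C_0$ in $\mathcal C^2$ on the unit sphere, for which an oracle algorithm solves $\mathcal P(C)$ in time poly.*

*Proof.* Apply Proposition 4.1 and Theorem 5.1 with small $\delta$ and any profile satisfying $\alpha_i=O(\log i)$. □

An oracle could in principle make a problem easy by storing the answers to hard questions. The last theorem shows that ours does not. It also shows that, under randomized SETH, the growth condition in Theorem 3.1(i) cannot be relaxed to any profile of growth $i^{o(1)}$.

**Theorem 6.3.** *Assume randomized SETH, and let $C$ be the $\alpha$-perturbation of the unit ball in $\mathbb R^n$, $n\geq 2$. Then $C$ is positively curved, $\sigma$ is locally $\alpha$-smooth away from the origin, and the following hold almost surely.*

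(i) *If $\alpha_i/\log i\to\infty$, then for no $\gamma\in(0,n-1]$ does an oracle algorithm solve $\mathcal P(C)$ in time $\Lambda(\varepsilon)^{n-1-\gamma}\,\mathrm{poly}$.*

(ii) *If $\alpha_i\le i^{o(1)}$, then $\mathcal P(C)$ is not NP-hard under polynomial-time Turing reductions.*

*Proof.* The function $\sigma_0(x)=-\|x\|$ is infinitely differentiable away from the origin, so it is locally $\alpha$-smooth there for every profile. Proposition 4.1 gives the first assertions.

We claim that SETH almost surely remains true for deterministic machines that may query $\xi$. This is a standard random-oracle argument; compare [3]. Fix a rational $\gamma>0$ and a clause width for which randomized time $O(2^{(1-\gamma/2)\nu})$ is impossible. Suppose that, with positive probability, some machine querying $\xi$ decides these formulas in time $O(2^{(1-\gamma)\nu})$.

There are countably many machines with such a clock, so one of them is correct on all inputs on an event of positive probability. By Lévy's zero-one law, this event has conditional probability above $2/3$ given suitable values of finitely many $\xi_{i,a}$. Build these values into the machine. Sample each remaining variable when it is first queried, using $di$ coin flips, and store it. Writing the index $a$ already takes $di$ bits, so the overhead is at most a factor polynomial in $\nu$. We obtain a randomized algorithm that contradicts the choice of width. A countable union over $\gamma$ proves the claim.

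By (6) and (7), a query to $\sigma$ can be answered in polynomial time using queries to $\xi$. Only polynomially many levels matter, each with $O(1)$ non-zero terms. An algorithm as in (i), combined with Lemma 3.3 as in the proof of Theorem 3.1(ii), would therefore contradict the claim.

In case (ii), we have $\log\Lambda(\varepsilon)\le(\log(1/\varepsilon))^{o(1)}$. A polynomial-time reduction followed by Theorem 5.1 would decide satisfiability in time $2^{|\Phi|^{o(1)}}$ with queries to $\xi$. For every fixed clause width this is $2^{o(\nu)}$, which again contradicts the claim. □

### Remarks on the Results

Theorem 3.1 applies to every set satisfying its hypotheses, whereas Theorem 5.1 concerns almost every set in a particular family. Together they determine, under the stated hypotheses, how much hardness a given smoothness and curvature rank force. They do not classify every individual convex set, since a set that is rough in one place may be hard because it is smooth in another.

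The tractable sets of Theorem 6.2 are random. We do not know whether there is a positively curved set in dimension at least two for which both $\sigma$ and $\mathcal P(C)$ are computable in polynomial time without an oracle.
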